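# A Sharp Threshold for the Accuracy Confidence Function in Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho$ be an unknown probability measure on $X\times[-1,1]$ whose regression function $f_\rho$ lies in a given set $\Theta$. The accuracy confidence function $\mathbf{AC}_m(\Theta,\eta)$ is the minimax probability of missing $f_\rho$ by more than $\eta$ when $m$ samples are available. The lower bound of DeVore, Kerkyacharian, Picard and Temlyakov, together with its later refinements, locates the drop of this function up to a constant factor in $\eta$. We prove that the drop is sharp and occurs at the minimax expected error $e_m$ itself. If $\Theta$ is star-shaped and compact in $\mathcal C(X)$ and $me_m^2\to\infty$, then $\mathbf{AC}_m$ is exponentially close to one at $(1-\delta)e_m$ and exponentially close to zero at $(1+\delta)e_m$, for every fixed $\delta>0$. Moreover, revealing the marginal of $\rho$ changes the worst-case error only by a factor $1+o(1)$. For a fixed marginal we prove two-sided Gaussian bounds, with leading constant one, for every prior bounded away from $\pm1$. These involve a small change of the sample size, which is shown to be unavoidable.

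## 1 Introduction

We shall study how the probability of failure of the best learning algorithm depends on the accuracy demanded of it. The setting is the distribution free regression problem of DeVore, Kerkyacharian, Picard and Temlyakov [3]. We first recall this setting and what is known about it, and then describe our results.

### 1.1 The learning problem

Let $X\subset\mathbb R^d$ be compact. Let $\rho$ be a Borel probability measure on $X\times[-1,1]$ with marginal $\rho_X$ and regression function $f_\rho(x)=E(y|x)$. We write $\|\cdot\|$ for the norm of $L_2(X,\rho_X)$. An *estimator* assigns a function $f_{\mathbf z}:X\to[-1,1]$ to a sample $\mathbf z$ of $m$ independent points $z_i=(x_i,y_i)$. It may use auxiliary randomness (see Remark 4.4), and it is jointly measurable in all its arguments.

A *prior* is a nonempty set $\Theta$ of Borel functions from $X$ to $[-1,1]$. Let $\mathcal M(\Theta)$ be the set of $\rho$ with $f_\rho\in\Theta$, and put

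$$e_m(\Theta):=\inf_{f_{\mathbf z}}\sup_{\rho\in\mathcal M(\Theta)}E\|f_{\mathbf z}-f_\rho\|,\qquad \mathbf{AC}_m(\Theta,\eta):=\inf_{f_{\mathbf z}}\sup_{\rho\in\mathcal M(\Theta)}P\{\|f_{\mathbf z}-f_\rho\|>\eta\}.$$

Restricting the suprema to the set $\mathcal M(\Theta,\mu)$ of measures with $\rho_X=\mu$ defines $e_m(\Theta,\mu)$ and $\mathbf{AC}_m(\Theta,\mu,\eta)$. In these two quantities the estimator knows $\mu$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change at each occurrence.

### 1.2 Bounds for the accuracy confidence function

The main result of [3], Theorem 3.1 there, is the following. Suppose that $\Theta$ contains $N+1$ functions bounded by $1/4$ whose mutual distances in $L_2(\mu)$ lie in $[c_0\zeta,c_1\zeta]$. Then

$$\mathbf{AC}_m(\Theta,\mu,\eta)\ge\min\big(1/2,\;c\sqrt N e^{-2c_1^2m\zeta^2}\big),\qquad \eta<c_0\zeta/2.\tag{1.1}$$

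Matching upper bounds under entropy conditions were given by Konyagin and Temlyakov [7] and Temlyakov [15]. For classical smoothness classes, these results say that $\mathbf{AC}_m\ge1/2$ for $\eta\le ce_m$ and that $\mathbf{AC}_m\le e^{-cm\eta^2}$ for $\eta\ge Ce_m$, with constants depending on the class. The order of $e_m$ is now known much more generally. See Rakhlin, Sridharan and Tsybakov [14] for unknown marginals, and Prasadan and Neykov [13] for star-shaped priors and a known marginal.

Venkataramanan and Johnson [17] showed that packing arguments can give failure probabilities tending to one. Their bounds apply at the radius of the chosen packing. Ma, Verchand and Samworth [10] developed general lower bounds for minimax quantiles, which are the inverses of $\mathbf{AC}_m$; see also Esposito [5]. The comparisons in [10] between the risk and the quantiles, and between different quantiles, lose constant factors in the accuracy or in the sample size.

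Exact results are available in explicitly solvable models. Examples are ellipsoids in Gaussian white noise, where Pinsker's constant governs general loss functions [16], and linear regression [4]. For a general prior, we know of no earlier result that describes $\mathbf{AC}_m$ between $ce_m$ and $Ce_m$.

### 1.3 The results of this paper

Our first theorem is in the setting of (1.1). For $0\le b<1$, let $\mathcal F_b$ be the set of Borel functions with $|f|\le b$, and put $B:=(1-b^2)^{-1}$.

**Theorem 1.1** *Let $\Theta\subset\mathcal F_b$ and $\mu$ be arbitrary. For $1\le k\le m$, $t\ge1$ and $w:=C\sqrt{Bmt}/k$,*

$$\mathbf{AC}_m\big(\Theta,\mu,\;e_{m+2k}(\Theta,\mu)-w\big)\ge1-e^{-t},\qquad \mathbf{AC}_{m+2k}\big(\Theta,\mu,\;e_m(\Theta,\mu)+w\big)\le e^{-t}.\tag{1.2}$$

When $k$ is a small fixed fraction of $m$, the width $w$ has the parametric order $\sqrt{t/m}$. Thus the packing radius in (1.1) is replaced by the minimax error with constant one, and $1/2$ is replaced by a probability exponentially close to one. We show in §3.2 that the change of sample size cannot be omitted for general priors.

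It can be omitted when $\Theta$ is *star-shaped*, meaning that $a\Theta\subset\Theta$ for $0\le a\le1$. This holds for balls in Sobolev, Besov and approximation spaces. For such priors we need no bound $b<1$, and we can also treat an unknown marginal. Let $H(\gamma)$ be the natural logarithm of the least number of balls of radius $\gamma$ in $\mathcal C(X)$ that cover $\Theta$.

**Theorem 1.2** *Let $\Theta$ be star-shaped, $m\ge1$, $0<\delta\le1$ and $t\ge\ln(e/\delta)$.*

*(i) For every $\mu$, with $w:=C\delta^{-3/2}\sqrt{t/m}$,*

$$\mathbf{AC}_m\big(\Theta,\mu,(1-\delta)e_m(\Theta,\mu)-w\big)\ge1-e^{-t},\qquad \mathbf{AC}_m\big(\Theta,\mu,(1+\delta)e_m(\Theta,\mu)+w\big)\le e^{-t}.$$

*(ii) If $\Theta$ is relatively compact in $\mathcal C(X)$, then with $w:=C\delta^{-3/2}\sqrt{(t+H(c\delta^4))/m}$,*

$$\sup_\mu\mathbf{AC}_m\big(\Theta,\mu,(1-\delta)e_m(\Theta)-w\big)\ge1-e^{-t},\qquad \mathbf{AC}_m\big(\Theta,(1+\delta)\sup_\mu e_m(\Theta,\mu)+w\big)\le e^{-t}.$$

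In both theorems the upper bounds are attained by estimators that do not depend on $t$.

**Corollary 1.3** *Let $\Theta$ be star-shaped and relatively compact in $\mathcal C(X)$. Write $e_m=e_m(\Theta)$ and suppose that $me_m^2\to\infty$. Then for each $0<\delta<1$ and all large $m$,*

$$\mathbf{AC}_m(\Theta,(1-\delta)e_m)\ge1-e^{-c\delta^5me_m^2},\qquad \mathbf{AC}_m(\Theta,(1+\delta)e_m)\le e^{-c\delta^5me_m^2}.\tag{1.3}$$

*Moreover, $e_m(\Theta)/\sup_\mu e_m(\Theta,\mu)\to1$.*

The condition $me_m^2\to\infty$ excludes parametric problems. No rate of decay or regularity is assumed for the entropy. We do not claim that the powers of $\delta$ are optimal, and our estimators are not meant to be numerically practical.

The proofs do not compute $e_m$. Instead, we show that an estimator which succeeds only rarely can be converted into one of almost the same accuracy which fails only rarely. The usual boosting of confidence by independent repetitions (see [11]) multiplies the sample size, and so cannot give this. We use reverse hypercontractivity [12], which Liu, van Handel and Verdú [9] applied to strong converses in coding theory, followed by aggregation. These two known tools are recalled in §2. The new steps are the conversion theorem of §3 and the passage from known to unknown marginals in §4.

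## 2 Two tools

Given $\mu$ and a function $g$ with $|g|\le1$, let $\rho_g$ be the measure under which $x$ has law $\mu$ and $y$ is a sign with mean $g(x)$. Replacing each $y_i$ by a random sign with mean $y_i$ turns a sample from $\rho$ into a sample from $\rho_f$, where $f=f_\rho$ and $\mu=\rho_X$. It is therefore enough to construct estimators for the measures $\rho_f$.

### 2.1 Resampling

Let $P$ be a product probability measure and let $0<\epsilon<1$. Define $T\phi(\mathbf z)$ as the expectation of $\phi$ after each coordinate of $\mathbf z$ has been, independently and with probability $\epsilon$, redrawn from its marginal. The following is a case of the inequality of Mossel, Oleszkiewicz and Sen [12]. We include a proof.

**Lemma 2.1** *If $0\le\phi\le1$ and $\int\phi\,dP\ge e^{-s}$, then $P\{T\phi<e^{-2(s+t)/\epsilon}\}\le e^{-t}$ for all $t\ge0$.*

**Proof:** Put $p:=\epsilon/2$. We claim that if $\phi$ is bounded and bounded away from zero, then

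$$\int(T\phi)^{-p}\,dP\int\phi^p\,dP\le1.\tag{2.1}$$

For one coordinate, normalize $\int\phi\,dP=1$, so that $T\phi=v(\phi)$ with $v(u):=(1-\epsilon)u+\epsilon$. Note that $a:=(1+p)(1-\epsilon)\le1-p$. The arithmetic-geometric mean inequality gives

$$(1-\epsilon)v^{-1-p}+\epsilon\ge v^{-a}\ge u^{p-1}\qquad(u\ge1),$$
$$(1-\epsilon)v^{-1-p}+\epsilon\le v^{-1-p}\le u^{-a}\le u^{p-1}\qquad(u\le1).$$

Differentiation now shows that $u^p+v^{-p}-p\epsilon(u-1)$ attains its maximum $2$ at $u=1$. So the two integrals in (2.1) have sum at most $2$, and hence product at most $1$.

In general, write $\mathbf z=(z_1,z')$, $T=T_1T'$ and $\psi:=(T'\phi)^p$. Using in turn the case of one coordinate, the concavity of the harmonic mean, and induction, we get

$$\Big(\int(T\phi)^{-p}dP\Big)^{-1}\ge\Big(\int\Big(\int\psi\,dP_1\Big)^{-1}dP'\Big)^{-1}\ge\int\Big(\int\psi^{-1}dP'\Big)^{-1}dP_1\ge\int\phi^p\,dP.$$

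For $\phi$ as in the lemma, apply (2.1) to $\phi+1/j$ and let $j\to\infty$. Since $\phi^p\ge\phi$, this gives $\int(T\phi)^{-p}dP\le e^s$. Markov's inequality completes the proof. □

### 2.2 Aggregation

Oracle inequalities of the next type are known; see Lecué and Rigollet [8] and Wintenberger [18]. We prove the version that we need, using the multiplicative update of [2].

**Lemma 2.2** *Let $Q$ be the law of a random function $h:X\to[-1,1]$. From $Q$ and $k$ samples from $\rho_f$ one can construct, without knowing $\mu$, an estimator $f^*$ with the following property. For all $\eta,t\ge0$ and $G:=\{h:\|h-f\|\le\eta\}$, with probability at least $1-e^{-t}$,*

$$\|f^*-f\|^2\le\eta^2+\frac{32}{k}\Big(t+\ln\frac1{Q(G)}\Big).$$

**Proof:** Start from $Q_1:=Q$ and define

$$h_i:=\int h\,dQ_i,\qquad r_i(h):=\tfrac1{16}\big(y_i-h_i(x_i)\big)\big(h(x_i)-h_i(x_i)\big),\qquad dQ_{i+1}:=(1+r_i)\,dQ_i.$$

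Since $|r_i|\le1/4$ and $\int r_i\,dQ_i=0$, each $Q_i$ is a probability measure. Let $f^*:=k^{-1}\sum_{i=1}^k h_i$. Conditionally on the first $i-1$ samples,

$$Er_i(h)=\tfrac1{32}\big(\|h_i-f\|^2+\|h-h_i\|^2-\|h-f\|^2\big),\qquad 2Er_i(h)^2\le\tfrac1{32}\|h-h_i\|^2.$$

We have $(1+r)^{-1}\le1-r+2r^2$ for $|r|\le1/4$. So, for $h\in G$, the conditional mean of $(1+r_i(h))^{-1}$ is at most $\exp(-(\|h_i-f\|^2-\eta^2)/32)$. With $W:=\prod_i(1+r_i)$ we obtain

$$E\Big[\exp\Big(\tfrac1{32}\sum_i(\|h_i-f\|^2-\eta^2)\Big)\int_GW^{-1}dQ\Big]\le Q(G).$$

Since $\int W\,dQ=1$, the Cauchy-Schwarz inequality gives $\int_GW^{-1}dQ\ge Q(G)^2$. By convexity, $E\exp(k(\|f^*-f\|^2-\eta^2)/32)\le1/Q(G)$, and Markov's inequality applies. □

## 3 Bounds for a fixed marginal

### 3.1 The main result

Theorem 1.1 will follow from a statement about individual estimators, in which no prior appears.

**Theorem 3.1** *Fix $\mu$, $b<1$ and $1\le k\le m$, and put $\sigma:=576\sqrt{Bm}/k$. For every estimator $f_{\mathbf z}$ using $m$ samples there is an estimator $f^*$ using $m+2k$ samples with the following property. Whenever $f\in\mathcal F_b$ and $\eta,s\ge0$ satisfy*

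$$P_{\rho_f}\{\|f_{\mathbf z}-f\|\le\eta\}\ge e^{-s},\tag{3.1}$$

*we have*

$$P_{\rho_f}\{\|f^*-f\|>\eta+\sigma\sqrt{s+t+1}\}\le5e^{-t},\qquad t\ge0.\tag{3.2}$$

The idea is to redraw a small part of the data and to aggregate the resulting estimates. Since $\rho_f$ is unknown, we have to redraw from some $\rho_g$ instead. The difficulty is that no reliable preliminary estimate $g$ is at hand. We select $g$ by asking that the estimates it produces should fit fresh data and also lie close to $g$ itself.

**Proof:** Split the data into a block $\mathbf z$ of size $m$ and two blocks of size $k$. For $g\in\mathcal F_b$, form $\mathbf z'$ by replacing each point of $\mathbf z$, independently and with probability $\epsilon$, by a new point drawn from $\rho_g$. Let $Q_g^\epsilon$ be the conditional law of $f_{\mathbf z'}$ given $\mathbf z$.

Fix $f,\eta,s,t$ as in the statement, and put $u:=s+t+1$ and $G:=\{h:\|h-f\|\le\eta\}$. By Lemma 2.1, for each fixed $\epsilon$,

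$$Q_f^\epsilon(G)\ge e^{-2u/\epsilon}\quad\text{with probability at least }1-e^{-t}.\tag{3.3}$$

For $g,g'\in\mathcal F_b$ we have

$$\int\Big(\frac{d\rho_g}{d\rho_{g'}}\Big)^2d\rho_{g'}=1+\int\frac{(g-g')^2}{1-g'^2}\,d\mu\le1+B\|g-g'\|^2.\tag{3.4}$$

Consider the joint law of the set of replaced indices and the new points. By (3.4), its likelihood ratio for $g$ against $g'$ has second moment at most $(1+\epsilon B\|g-g'\|^2)^m$. Hence, for every $\mathbf z$ and every $\phi\ge0$,

$$\Big(\int\phi\,dQ_g^\epsilon\Big)^2\le e^{B\epsilon m\|g-g'\|^2}\int\phi^2\,dQ_{g'}^\epsilon.\tag{3.5}$$

*Step 1: the choice of $g$.* Let $\epsilon_0:=k/(256Bm)$. Let $\Delta(h)$ be the sum over the second block of $\xi:=(y-h(x))^2-(y-f(x))^2$, and define

$$S(g):=\int\exp\Big(-\frac{\Delta(h)}{64}-\frac{k\|h-g\|^2}{128}\Big)\,dQ_g^{\epsilon_0}(h).$$

The unknown $f$ enters $S$ only through a positive factor independent of $g$. The function $S$ is positive and bounded. It is continuous on $\mathcal F_b\subset L_2(\mu)$, because the bound on the likelihood ratio makes $g\mapsto Q_g^{\epsilon_0}$ continuous in total variation. Let $\tilde g$ be the first member of a fixed dense sequence in $\mathcal F_b$ for which $S(\tilde g)\ge\frac12\sup S$. This is a measurable function of the first two blocks.

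We have $E\xi=\|h-f\|^2$, $|\xi|\le4$ and $E\xi^2\le16\|h-f\|^2$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ therefore gives

$$Ee^{-\Delta(h)/32}\le e^{-k\|h-f\|^2/64},\qquad Ee^{\Delta(h)/64}\le e^{5k\|h-f\|^2/256}.\tag{3.6}$$

Apply (3.5) with $g'=f$, and use $\|h-g\|^2\ge\frac12\|g-f\|^2-\|h-f\|^2$. We find, simultaneously for all $g\in\mathcal F_b$,

$$S(g)^2\le Ue^{-k\|g-f\|^2/256},\qquad U:=\int e^{-\Delta(h)/32+k\|h-f\|^2/64}\,dQ_f^{\epsilon_0}(h).\tag{3.7}$$

In the other direction, let $q:=Q_f^{\epsilon_0}(G)$. If $q>0$, the Cauchy-Schwarz inequality gives

$$S(f)\ge e^{-k\eta^2/128}\,q/V,\qquad V:=q^{-1}\int_Ge^{\Delta(h)/64}\,dQ_f^{\epsilon_0}(h).\tag{3.8}$$

Conditionally on $\mathbf z$, (3.6) shows that $EU\le1$ and $EV\le e^{5k\eta^2/256}$. So, outside an event of probability $3e^{-t}$, we have $q\ge e^{-2u/\epsilon_0}$, $U\le e^t$ and $V\le e^{t+5k\eta^2/256}$. Since $S(\tilde g)\ge S(f)/2$, (3.7) and (3.8) then yield

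$$\frac k{256}\|\tilde g-f\|^2\le\frac{14k\eta^2}{256}+3t+2\ln2+\frac{4u}{\epsilon_0}\le\frac{14k\eta^2}{256}+\frac{5u}{\epsilon_0}.$$

Multiplying by $\epsilon/\epsilon_0$, we obtain

$$B\epsilon m\|\tilde g-f\|^2\le14B\epsilon m\eta^2+5u/\epsilon,\qquad 0<\epsilon\le\epsilon_0.\tag{3.9}$$

*Step 2: aggregation.* Put $\epsilon_j:=2^{-j}\epsilon_0$ and $Q:=\sum_{j\ge0}2^{-j-1}Q_{\tilde g}^{\epsilon_j}$. Let $f^*$ be the estimator of Lemma 2.2 for $Q$ and the third block. It does not depend on $f,\eta,s,t$.

Let $\epsilon$ be the largest $\epsilon_j$ with $\epsilon_j^2Bm\eta^2\le u$. Its weight in $Q$ is at least $e^{-1/\epsilon}$. By (3.5),

$$Q_{\tilde g}^\epsilon(G)\ge Q_f^\epsilon(G)^2\,e^{-B\epsilon m\|\tilde g-f\|^2}.$$

Together with (3.3) and (3.9), this shows that outside an event of probability $4e^{-t}$,

$$t+\ln\frac1{Q(G)}\le\frac{11u}{\epsilon}+14B\epsilon m\eta^2.$$

Our choice of $\epsilon$ gives $1/\epsilon\le1/\epsilon_0+2\eta\sqrt{Bm/u}$ and $B\epsilon m\eta^2\le\eta\sqrt{Bmu}$. Put $v:=\sqrt{Bmu}/k$. By Lemma 2.2, with probability at least $1-5e^{-t}$,

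$$\|f^*-f\|^2\le\eta^2+1152\,\eta v+90112\,v^2\le(\eta+576v)^2.$$

This is (3.2). □

**Proof of Theorem 1.1:** Suppose that $\mathbf{AC}_m(\Theta,\mu,\eta)<1-e^{-t}$. Then $\eta\ge0$, and some estimator satisfies (3.1) with $s=t$ for every $f\in\Theta$. Integrating (3.2) gives

$$e_{m+2k}(\Theta,\mu)\le\eta+\sigma\sqrt{t+1}+\tfrac52\sqrt\pi\,\sigma<\eta+6\sigma\sqrt t.$$

This proves the first inequality in (1.2).

For the second, write $e:=e_m(\Theta,\mu)$ and choose $f_{\mathbf z}$ with expected error at most $e+\sigma$ on $\mathcal M(\Theta,\mu)$. For each $f\in\Theta$ there is a $v\ge0$ such that

$$P_{\rho_f}\{\|f_{\mathbf z}-f\|\le e+2\sigma-v\}\ge e^{-v^2/\sigma^2}.$$

Indeed, otherwise integration in $v$ would give an expected error of at least $e+2\sigma-\sigma\sqrt\pi/2>e+\sigma$. Apply (3.2) with $\eta=e+2\sigma-v$, with $s=v^2/\sigma^2$, and with $t+2$ in place of $t$. The error of $f^*$ is then at most $e+4\sigma\sqrt t$ with probability at least $1-e^{-t}$. □

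### 3.2 The need for additional samples

**Proposition 3.2** *Let $\mu$ be Lebesgue measure on $[0,1]$. For each $m$ there is a finite set $\Theta\subset\mathcal F_{1/4}$ such that $1/2\le\mathbf{AC}_m(\Theta,\mu,\eta)\le2/3$ for all $0\le\eta\le1/6$, and*

$$\mathbf{AC}_{m+2k}(\Theta,\mu,1/6)\ge ce^{-Ck^2/m},\qquad1\le k\le m.\tag{3.10}$$

Thus a general prior need not have a threshold at a fixed sample size. Theorem 3.1 with $\eta=0$ bounds the left side of (3.10) above by $Ce^{-ck^2/m}$. So the order $\sqrt m/k$ of $\sigma$ in that theorem cannot be improved.

**Proof:** Let $f_j$ be $1/4$ times the $j$-th Rademacher function. The mutual distances of these functions exceed $1/3$. Hence, for $\Theta=\{f_1,\dots,f_N\}$ and $0\le\eta\le1/6$, the number $1-\mathbf{AC}_m(\Theta,\mu,\eta)$ equals the best worst-case probability $p_N$ of identifying $j$.

We have $p_1=1$. Also $p_N\le2^m/N$, since $\rho_{f_j}^m\le2^m\rho_0^m$. Finally $p_{N+1}\ge p_N/(1+p_N)$, as one sees by answering $N+1$ with probability $p_N/(1+p_N)$ and using a rule for $N$ functions otherwise. The first $N$ with $p_N\le1/2$ therefore has $p_N\ge1/3$. We take this $N$.

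Let $n:=m+2k$ and $a:=\min(1,(2k+4\sqrt m)/n)$. We can simulate $n$ samples from $\rho_{(1-a)f_j}$ by taking each one from $\rho_{f_j}$ with probability $1-a$ and from $\rho_0$ otherwise. By Chebyshev's inequality, more than $m$ samples from $\rho_{f_j}$ are needed with probability at most $1/4$. So any rule using $n$ samples misidentifies some $j$ with probability at least $1/4$ under $\rho_{(1-a)f_j}$. By (3.4) and the Cauchy-Schwarz inequality, it does so under $\rho_{f_j}$ with probability at least $\frac1{16}e^{-na^2/15}$. Since $na^2\le8k^2/m+32$, we obtain (3.10). □

## 4 Star-shaped priors and unknown marginals

### 4.1 Conversion at a fixed sample size

We say that $(\eta,s)$ is *attainable for $\mu$* if some estimator using $m$ samples, and possibly depending on $\mu$, satisfies (3.1) for all $f\in\Theta$. Below, $\delta_0$ is a sufficiently small absolute constant.

**Theorem 4.1** *Let $\Theta$ be star-shaped and $0<\delta\le\delta_0$.*

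*(i) If $(\eta,s)$ is attainable for $\mu$, there is an estimator $f^*$ using $m$ samples such that, for all $\rho\in\mathcal M(\Theta,\mu)$ and $t\ge1$,*

$$P\Big\{\|f^*-f_\rho\|>(1+C\delta)\eta+C\delta^{-3/2}\sqrt{(s+t)/m}\Big\}\le e^{-t}.\tag{4.1}$$

*(ii) Suppose that $\Theta$ is relatively compact in $\mathcal C(X)$ and that $(\eta,s)$ is attainable for every $\mu$. Then a single estimator satisfies (4.1) for all $\rho\in\mathcal M(\Theta)$ and $t\ge1$, with $s+t$ replaced by $s+t+H(\delta^4)$.*

Errors never exceed $2$, so we may assume that $m\ge\delta^{-3}$. We put $k:=\lfloor\delta m\rfloor\ge\delta m/2$. It suffices to obtain a failure probability $Ce^{-t}$, since we can then shift $t$ by a constant.

**Proof of (i):** Let $b:=1-3\delta$. As in §3.2, simulate $m+2k$ samples from $\rho_{bf}$, taking each from the data with probability $b$ and from $\rho_0$ otherwise. The expected number of data points needed is at most $(1-\delta)m$. By Hoeffding's inequality, the data run out with probability at most $e^{-\delta^2m}$. This is acceptable, because (4.1) is trivial for $t>\delta^2m$.

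Now $bf\in\Theta\cap\mathcal F_b$, so Theorem 3.1 applies with $\sigma\le C\delta^{-3/2}m^{-1/2}$. Divide the resulting estimate by $b$ and truncate it to $[-1,1]$. □

For part (ii) we cannot draw new points $x$, since $\mu$ is unknown. The next two subsections deal with this.

### 4.2 Prediction on an arbitrary design

Cover $\Theta$ by $e^{H(\delta^4)}$ subsets, which we call cells, each contained in a ball of radius $\delta^4$ in $\mathcal C(X)$. Fix a cell $\Theta_0$ and its center $f_0$. We may assume that $|f_0|\le1$. Put $\alpha:=1-\delta$ and

$$\eta_1:=(1+C\delta)\eta+C\delta^{-3/2}\sqrt{(s+1)/m},$$

with $C$ sufficiently large. In this subsection $E_y$ denotes expectation over independent signs $y_i$ with means $\alpha f(x_i)$, the points $x_i$ being fixed. The sample with $z_i$ removed is denoted by $\mathbf z_{-i}$.

**Lemma 4.2** *Under the assumptions of Theorem 4.1(ii), let $m-2k<n\le m-k$. There is a Borel function $\Phi_n(x;z_1,\dots,z_{n-1})\in[-1,1]$, symmetric in the $z_j$, such that for all $x_1,\dots,x_n\in X$ and $f\in\Theta_0$,*

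$$\frac1n\sum_{i=1}^nE_y\big(\Phi_n(x_i;\mathbf z_{-i})-f(x_i)\big)^2\le\eta_1^2.\tag{4.2}$$

The proof compares one observation at each $x_i$ with independent sampling from the empirical measure of these points. It rests on the principle, familiar from [6], that increments of mutual information measure mean square error.

**Proof:** Fix $x_1,\dots,x_n$, and let $F$ be a random element of $\Theta_0$ taking finitely many values. Put $\beta:=1-5\delta$ and $\kappa:=e^{2\delta^3}$. For $a\in\{\alpha,\beta\}$, an *$a$-label at $i$* is a sign with conditional mean $aF(x_i)$. All labels are independent given $F$. Below, $W$ is any collection of labels. Their numbers may be random, in which case these numbers are observed and are independent of each other, of $F$ and of the values of the labels. Define

$$V_i(W):=E\operatorname{Var}(F(x_i)\,|\,W),\qquad J_i^a:=\frac{a^2}{2(1-a^2f_0(x_i)^2)}\in\Big[\frac14,\frac1{2\delta}\Big].$$

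*Step 1: the information in new labels.* Let $y$ be a new $a$-label at $i$, and let $I$ denote mutual information. We claim that

$$\kappa^{-1}J_i^aV_i(W)\le I(F;y\,|\,W)\le\kappa J_i^aV_i(W),\qquad V_i(W,y)\ge\kappa^{-1}V_i(W).\tag{4.3}$$

Let $\psi(u):=\frac12[(1+u)\ln(1+u)+(1-u)\ln(1-u)]$ and $\bar F:=E(F(x_i)|W)$. The information in question equals $E[\psi(aF(x_i))-\psi(a\bar F)]$. The logarithm of $\psi''(u)=(1-u^2)^{-1}$ is $2/\delta$-Lipschitz on $[-\alpha,\alpha]$, and $|F-f_0|\le\delta^4$. Taylor's formula at $a\bar F$ gives the first assertion.

Next, each value of $y$ is at least $\kappa^{-1}$ times as likely under $F$ as under $f_0$. So the mean square error of any predictor based on $(W,y)$ is at least $\kappa^{-1}$ times its error when $y$ is drawn independently with mean $af_0(x_i)$. The latter error is at least $V_i(W)$. This proves (4.3).

By the chain rule, the information in $j$ new $\beta$-labels at $i$ lies between $j\kappa^{-j}J_i^\beta V_i(W)$ and $j\kappa J_i^\beta V_i(W)$. If $N$ is Poisson with mean $\nu\le3$, then $EN\kappa^{-N}=\nu\kappa^{-1}e^{-\nu(1-1/\kappa)}\ge\nu\kappa^{-4}$. Hence a block $L$ of $N$ such labels satisfies

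$$\kappa^{-4}\nu J_i^\beta V_i(W)\le I(F;L\,|\,W)\le\kappa\nu J_i^\beta V_i(W).\tag{4.4}$$

*Step 2: four experiments.* Put $\lambda:=(1+3\delta)m/n$ and $\tau:=\delta/4$, and define $p_i,p_i',\lambda_i'$ by

$$p_iJ_i^\alpha=\kappa^2\lambda J_i^\beta,\qquad p_i'J_i^\alpha=p_iJ_i^\alpha+\tau,\qquad\lambda_i'J_i^\beta=\kappa^5p_i'J_i^\alpha.$$

Since $J_i^\beta/J_i^\alpha\le\beta^2/\alpha^2$, we have $p_i'\le\kappa^2\lambda\beta^2/\alpha^2+\delta\le1-2\delta+C\delta^2\le1$. Also $\lambda\le\lambda_i'\le3$, and

$$(\lambda_i'-\lambda)J_i^\beta=(\kappa^7-1)\lambda J_i^\beta+\kappa^5\tau\le(1+C\delta)\tau.\tag{4.5}$$

In the experiment $\mathcal B$ we observe, independently for each $i$, one $\alpha$-label with probability $p_i$ and none otherwise. In the experiment $\mathcal P$ we observe at each $i$ a Poisson number of $\beta$-labels with mean $\lambda$. The experiments $\mathcal B'$ and $\mathcal P'$ are defined in the same way with $p_i'$ and $\lambda_i'$.

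Exchange the blocks of two experiments one index at a time, with $W$ the collection of all other blocks. The chain rule, (4.3) and (4.4) give

$$I(F;\mathcal P)\le I(F;\mathcal B),\qquad I(F;\mathcal B')\le I(F;\mathcal P').\tag{4.6}$$

Let $y_{-i}$ consist of one $\alpha$-label at every index other than $i$. Raise $p_i$ to $p_i'$ one index at a time. At each stage the other blocks are obtained from $y_{-i}$ by random deletions, so (4.3) gives

$$I(F;\mathcal B')-I(F;\mathcal B)\ge\kappa^{-1}\tau\sum_iV_i(y_{-i}).$$

The experiment $\mathcal P'$ is obtained from $\mathcal P$ by adding Poisson blocks with means $\lambda_i'-\lambda$. So (4.4) and (4.5) give

$$I(F;\mathcal P')-I(F;\mathcal P)\le(1+C\delta)\tau\sum_iV_i(\mathcal P).$$

In view of (4.6), we conclude that

$$\sum_iV_i(y_{-i})\le(1+C\delta)\sum_iV_i(\mathcal P).\tag{4.7}$$

*Step 3: use of the hypothesis.* Let $\mu$ be the empirical measure of $x_1,\dots,x_n$. In random order, the observations in $\mathcal P$ form an independent sample from $\rho_{\beta F}$, of Poisson size with mean $(1+3\delta)m$. This size is less than $m+2k$ with probability at most $2/(\delta^2m)$, and in that case we estimate $F$ by zero. Otherwise we use Theorem 3.1, which applies because $\beta F\in\Theta\cap\mathcal F_\beta$ and $(\eta,s)$ is attainable for $\mu$. Integrating (3.2), we find

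$$\frac1n\sum_iV_i(\mathcal P)\le\beta^{-2}\Big(\eta+C\delta^{-3/2}\sqrt{(s+1)/m}\Big)^2+\frac2{\delta^2m}.$$

By (4.7) and the choice of the constant in $\eta_1$, it follows that $n^{-1}\sum_iV_i(y_{-i})\le\eta_1^2-1/m$.

*Step 4: the choice of $\Phi_n$.* The rules $(\phi_i)_{i\le n}$ with $\phi_i:\{\pm1\}^{n-1}\to[-1,1]$ form a compact convex set. The risk

$$\frac1n\sum_iE_y\big(\phi_i(y_{-i})-f(x_i)\big)^2$$

is convex and continuous in the rule. We have bounded the Bayes risk for every finitely supported distribution on $\Theta_0$. By the minimax theorem, one rule has risk at most $\eta_1^2-1/m$ for all $f\in\Theta_0$.

The risk is uniformly continuous in the vector $(f(x_i))$, uniformly over rules, and $\Theta_0$ is equicontinuous. At an additional cost of $1/m$ we can therefore take the rule to be constant on each set of a finite Borel partition of $X^n$. Finally, average the predictions over all reorderings of the $n$ indices. By convexity this preserves the bound, and the resulting rule has the form $\Phi_n(x_i;\mathbf z_{-i})$ with $\Phi_n$ symmetric. □

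We next pass to a random design by the reverse martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1]. Define

$$\bar h:=\frac1k\sum_{m-2k<n\le m-k}\Phi_n(\,\cdot\,;z_1,\dots,z_{n-1}).\tag{4.8}$$

**Lemma 4.3** *Let $f\in\Theta_0$, and let $x_1,\dots,x_{m-k}$ be independent with an arbitrary common law $\mu$. With probability at least $1-2e^{-t}$ over these points,*

$$E_y\|\bar h-f\|^2\le\eta_2^2:=e^\delta\eta_1^2+\frac{16t}{\delta k}.\tag{4.9}$$

**Proof:** Put

$$\ell_n:=E_y\big(\Phi_n(x_n;z_1,\dots,z_{n-1})-f(x_n)\big)^2\in[0,4],\qquad L_n:=E(\ell_n\,|\,x_1,\dots,x_{n-1}).$$

By convexity, $E_y\|\bar h-f\|^2\le k^{-1}\sum_nL_n$. We shall use the inequalities $e^{\pm\delta\ell/4}\le1+(e^{\pm\delta}-1)\ell/4$, valid for $0\le\ell\le4$.

Let $\mathcal G_n$ be the $\sigma$-algebra of events that are invariant under permutations of $x_1,\dots,x_n$. By (4.2), $E(\ell_n|\mathcal G_n)\le\eta_1^2$. By the symmetry in Lemma 4.2, $\ell_{n'}$ is $\mathcal G_n$-measurable for $n'>n$. Conditioning successively, starting with the smallest $n$, we get

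$$E\exp\Big(\frac\delta4\sum_n\ell_n\Big)\le\exp\Big(\frac{e^\delta-1}4\,k\eta_1^2\Big).$$

Conditioning instead on $x_1,\dots,x_{n-1}$, starting with the largest $n$, we get

$$E\exp\Big(\frac{1-e^{-\delta}}4\sum_nL_n-\frac\delta4\sum_n\ell_n\Big)\le1.$$

Two applications of Markov's inequality show that $(1-e^{-\delta})\sum_nL_n\le(e^\delta-1)k\eta_1^2+8t$ with probability at least $1-2e^{-t}$. This gives (4.9). □

### 4.3 Completion of the proofs

**Proof of Theorem 4.1(ii):** Take the first $m-k$ samples. Replace each label, independently and with probability $\delta$, by a fair sign. The new labels have means $\alpha f(x_i)$. Choose a cell uniformly at random and compute (4.8) for that cell from the new labels. Let $Q$ be the conditional law of the result given the original $m-k$ samples. Let $f^*$ be the estimator of Lemma 2.2 for $Q$ and the last $k$ samples. This construction does not use the marginal.

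Consider a cell containing $f$, and fix points $x_i$ for which (4.9) holds. Let $G:=\{h:\|h-f\|^2\le(1+\delta)\eta_2^2\}$. By Markov's inequality, the function (4.8) for this cell lies in $G$ with probability at least $\delta/2$.

To apply Lemma 2.1, we factor the replacement of labels into two steps. Let $P_i$ be the law of the original label $y_i$, and let $R$ be the law of a fair sign. Put $\epsilon:=\delta/2$ and $a:=(1-\delta)/(1-\epsilon)$. The measure $\delta R-a\epsilon P_i$ is nonnegative and has mass $1-a$. The replacement is thus equivalent to first redrawing $y_i$ from $P_i$ with probability $\epsilon$, and then applying the Markov kernel $a\,\mathrm{Id}+(\delta R-a\epsilon P_i)$.

It follows that $Q(G)\ge e^{-H(\delta^4)}T\phi(y)$, where $T$ is the operator of §2.1 for $P=\prod_iP_i$ and $0\le\phi\le1$. Moreover $\int\phi\,dP=\int T\phi\,dP\ge\delta/2$. Lemmas 2.1, 2.2 and 4.3 now show that, with probability at least $1-4e^{-t}$,

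$$\|f^*-f\|^2\le(1+\delta)\eta_2^2+\frac{32}k\Big(t+H(\delta^4)+\frac4\delta\Big(t+\ln\frac2\delta\Big)\Big).$$

Substituting the values of $\eta_1$, $\eta_2$ and $k$ gives the assertion. □

**Proof of Theorem 1.2:** We prove (ii). Part (i) follows in the same way from Theorem 4.1(i). Put $\delta':=\delta/C'$ with $C'$ a large absolute constant.

Suppose that $\sup_\mu\mathbf{AC}_m(\Theta,\mu,\eta)<1-e^{-t}$. Then $(\eta,t)$ is attainable for every $\mu$. Apply Theorem 4.1(ii) with $\delta'$ and integrate the tail bound. This gives

$$e_m(\Theta)\le(1+\delta)\eta+C\delta^{-3/2}\sqrt{(t+H(c\delta^4))/m}.$$

Hence $\eta>(1-\delta)e_m(\Theta)-w$ when the constant in $w$ is large enough, which is the lower bound.

Next let $\eta:=(1+\delta')(\sup_\mu e_m(\Theta,\mu)+m^{-1/2})$ and $s:=\ln(2/\delta')$. By Markov's inequality, $(\eta,s)$ is attainable for every $\mu$. Since $s\le Ct$, Theorem 4.1(ii) gives the upper bound. □

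**Proof of Corollary 1.3:** Note that $\mathbf{AC}_m(\Theta,\eta)\ge\sup_\mu\mathbf{AC}_m(\Theta,\mu,\eta)$. Apply Theorem 1.2(ii) with $\delta/2$ and $t=c\delta^5me_m^2$. For small $c$ and large $m$ we have $w\le\delta e_m/2$, and (1.3) follows.

Since $\mathbf{AC}_m$ is nonincreasing in $\eta$, the same two inequalities force $(1-\delta)e_m\le(1+\delta/2)\sup_\mu e_m(\Theta,\mu)+\delta e_m/2$ for large $m$. As $\delta$ is arbitrary and $\sup_\mu e_m(\Theta,\mu)\le e_m$, the ratio tends to one. □

**Remark 4.4** Theorems 1.1 and 1.2 also hold when only deterministic estimators are admitted, as in [3]. This restriction does not change $e_m$, by Jensen's inequality, and it can only increase $\mathbf{AC}_m$. So the lower bounds persist. Each upper bound has the form $P\{\|f^*-f\|>A+D\sqrt t\}\le e^{-t}$ for all $t\ge0$, once the terms not involving $t$ are collected in $A$. It implies that $E\exp\big((\|f^*-f\|-A)_+^2/(2D^2)\big)\le2$. The integrand is convex in $f^*$, so this inequality survives averaging $f^*$ over the auxiliary randomness. Markov's inequality then restores the upper bound with a larger constant in $w$.

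### 4.4 The threshold for Besov classes

Let $X=[0,1]^d$. Let $\Theta$ consist of the functions bounded by one in a ball, centered at zero, of $B^r_q(L_p(X))$, where $r>d/p$ and $0<p,q\le\infty$. This set is star-shaped, and $H(\gamma)=O(\gamma^{-d/r})$. We have $e_m\asymp m^{-r/(2r+d)}$: the lower bound is in [3, §3.2.1], and the upper bound follows from Lemma 2.2 with $Q$ uniform on a net. As $m\to\infty$, with constants depending on $\Theta$ and $\theta$,

$$-\ln\big(1-\mathbf{AC}_m(\Theta,\theta e_m)\big)\asymp m^{d/(2r+d)},\qquad0<\theta<1,$$
$$-\ln\mathbf{AC}_m(\Theta,\theta e_m)\asymp m^{d/(2r+d)},\qquad\theta>1.$$

The lower bounds on both exponents are (1.3). For the first upper bound, output a uniformly random member of a $\theta e_m$-net of $\Theta$ in $\mathcal C(X)$. For the second, compare the two constant functions $\pm2\theta e_m$ by means of (3.4) and the Cauchy-Schwarz inequality. Thus, for these priors, the exponent $me_m^2$ in (1.3) has the correct order on both sides of the threshold.
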